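# On the convergence of the SIMP method without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence theorems for the SIMP method on a fixed mesh require an objective that decreases when material is added. We replace this hypothesis by a one-variable condition with a parameter κ. The condition holds for all multilinear functions (κ = 1) and for all displacements of a linear elastic truss with stiffness contrast at most κ. For unit element volumes, an integer volume bound and exponents p ≥ 2κ, we determine the exact worst-case error under this condition. It is at most $e^{-p/\kappa}$ times the best gain per additional element, whatever the number of variables. We also give an explicit condition for exactness and a rounding procedure. In contrast, on the usual cantilever mesh of bilinear elements, there are a load and an output for which the method fails with every continuous penalty function.

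## 1 Introduction

In a discretized Topology Optimization problem, each of $n$ elements is either present or absent, and the amount of material is limited. Writing $|x|=\sum_i x_i$, the problem is

$$\text{Minimize } f(z)\ \text{ s.t. }\ |z|\le V,\ \ z\in\{0,1\}^n, \tag{1}$$

where $V\in\{1,\dots,n\}$ and $f$ is defined on $[0,1]^n$. The SIMP method [3] solves instead

$$\text{Minimize } f(x^p)\ \text{ s.t. }\ |x|\le V,\ \ x\in[0,1]^n, \tag{2}$$

where $x^p=(x_1^p,\dots,x_n^p)$. More generally, $t^p$ may be replaced by a *penalty function*, by which we mean a continuous $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$.

We know of the following justifications of this approach for fixed $n$.

(a) Rietz [9] proved that a finite exponent suffices if the discrete solution is unique and $c_1\le\partial f/\partial x_i\le c_2<0$.

(b) Stolpe and Svanberg [11] introduced a rational penalty function that makes the compliance concave, so that a 0–1 minimizer exists.

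(c) Martínez [7] assumed only that $f$ is continuous and strictly decreasing in each variable. He proved that the limit points of SIMP solutions solve (1), and that rounding at $1/2$ gives a solution for large $p$. No rate is given.

In all three cases, adding material improves the objective. Martínez showed by polynomial examples that this hypothesis cannot simply be omitted, and he proposed to enforce it by subtracting a large multiple of the volume from $f$. However, SIMP is applied without that correction to objectives that are not monotone, such as the output displacement of a compliant mechanism [10]. We ask whether the uncorrected method converges for such objectives.

The answer depends on the rank of the element stiffness matrices. In Section 2 we replace monotonicity by an assumption with a parameter $\kappa\ge1$. For $r=p/\kappa\ge2$, we prove that the optimal values of (1) and (2) differ by at most

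$$e^{-r}\max\{0,\ L-(e^r-1-r)\gamma\}.$$

Here $L$ is the best gain per element that can be obtained by exceeding $V$, and $\gamma$ is the loss caused by reducing $V$ by one. No smaller bound is valid for all $n$ and $V$. We also prove that, for multilinear objectives and $p\ge2$, no penalty function with Lipschitz constant at most $p$ has a smaller worst-case error than $t^p$. This bears on the search for better penalty functions proposed at the end of [7].

In Section 3 we verify the assumption for every load and every linear output of a structure with rank-one elements and finite contrast. Then we show that convergence can fail for bilinear elements, and we give a weaker estimate for elements of different volumes. Section 4 contains final remarks.

Several ingredients have precedents. Angeris, Vučković and Boyd [2] proved that extremal optimal designs exist in related physical problems whose parameters are subject only to bounds. The difficulty here is the volume constraint. When $f$ is the multilinear extension of a supermodular function, pipage rounding [1, 4] handles that constraint without penalization; we assume nothing about the signs of the interactions. Lemma 1 below is a version of the method of conditional expectations [8], and the first step of Lemma 2 adapts an argument of Hoeffding [6], who treated the case $r=1$. Gong and Ye [5] recently studied compliant mechanisms through a different, perimeter-regularized functional.

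## 2 A convergence result

We write $u_+=\max\{u,0\}$. We denote by $y[i,t]$ the vector $y$ with its $i$-th coordinate replaced by $t$.

**Assumption 1.** *The function $f$ is continuous, and there is $\kappa\ge1$ such that, for all $y\in[0,1]^n$, all $i$ and all $t\in[0,1]$,*

$$f(y[i,0])-f(y[i,t])\le t^{1/\kappa}\,\big(f(y[i,0])-f(y[i,1])\big)_+ .$$

Thus a fraction $t$ of an element gives at most a fraction $t^{1/\kappa}$ of the benefit of the whole element, and gives no benefit if the whole element gives none. The same element may be useful in one design and harmful in another.

A continuous function that is concave in each variable separately satisfies Assumption 1 with $\kappa=1$. In particular, so does every multilinear function. Recall that every function on $\{0,1\}^n$ has a multilinear extension.

The weighted arithmetic–geometric mean inequality gives $t^{1-1/\kappa}\le 1/\kappa+(1-1/\kappa)t$. Hence

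$$\frac{\kappa t}{1+(\kappa-1)t}\le t^{1/\kappa}\qquad\forall\, t\in[0,1]. \tag{3}$$

Under Rietz's derivative bounds, the benefit obtained on $[0,t]$ is at most $|c_1|t$, and the benefit obtained on $[t,1]$ is at least $|c_2|(1-t)$. So, by (3), Assumption 1 holds with $\kappa=c_1/c_2$. Strict monotonicity alone does not imply Assumption 1, as $f(t)=(1-t)^2$ shows.

Define

$$g_p(x)=f(x^p),\qquad r=p/\kappa .$$

For $x\in[0,1]^n$, let $Z_1,\dots,Z_n$ be independent 0–1 random variables with $P(Z_i=1)=x_i^r$, and let $S(x)=\sum_i Z_i$.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $h$ be nondecreasing and define $\Psi(x)=g_p(x)+E\,h(S(x))$. Then, for all $x\in[0,1]^n$ and all $i$,*

$$\min\{\Psi(x[i,0]),\ \Psi(x[i,1])\}\le\Psi(x).$$

*Consequently, choosing the better of the two values for $i=1,\dots,n$ in turn produces $z\in\{0,1\}^n$ such that $f(z)+h(|z|)\le\Psi(x)$.*

*Proof.* Let $\theta=x_i^r$. For $j=0,1$, let $g^j$ and $H^j$ be the values of $g_p$ and $E\,h(S(\cdot))$ at $x[i,j]$. Then $H^0\le H^1$ and

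$$E\,h(S(x))=(1-\theta)H^0+\theta H^1.$$

Assumption 1, with $t=x_i^p$, gives $g_p(x)\ge g^0-\theta(g^0-g^1)_+$. If $g^0\le g^1$, it follows that $\Psi(x)\ge g^0+H^0$. Otherwise,

$$\Psi(x)\ge(1-\theta)(g^0+H^0)+\theta(g^1+H^1).$$

The claim holds in both cases. □

It remains to control the amount by which $S(x)$ exceeds $V$. Given $L,\gamma\ge0$, define a nondecreasing function on the integers by

$$\eta(u)=Lu\ \text{ if } u\ge0,\qquad \eta(u)=-\gamma\ \text{ if } u<0.$$

Let $N_k$ denote a Poisson random variable with mean $rk$.

**Lemma 2.** *If $r\ge1$, $x\in[0,1]^n$ and $|x|\le V$, then*

$$E\,\eta(S(x)-V)\le\max\Big\{0,\ \sup_{k\ge1}E\,\eta(k-N_k)\Big\}. \tag{4}$$

*Proof.* The left-hand side is nondecreasing in each $x_i$, so we may assume that $|x|=V$. Put $k=n-V$ and

$$\mu(V,k)=\max\{E\,\eta(S(x)-V)\mid x\in[0,1]^{V+k},\ |x|=V\}.$$

We may assume that $\mu(V,k)>0$. Then $L>0$, and no maximizer is a 0–1 vector. Take a maximizer $x$ with the least possible number of fractional coordinates.

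We prove first that the fractional coordinates of $x$ are equal. Suppose instead that

$$x_1=a+u_0,\qquad x_2=a-u_0,\qquad 0<u_0<u_1\equiv\min\{a,1-a\}.$$

Replace these coordinates by $a+u$ and $a-u$, with $u\in[0,u_1]$. The expectation becomes $\alpha_0+\alpha_1A(u)+\alpha_2B(u)$, where

$$A(u)=(a+u)^r+(a-u)^r,\qquad B(u)=(a^2-u^2)^r.$$

The coefficients do not depend on $u$, and $\alpha_1\ge0$ because $\eta$ is nondecreasing. The function $B$ is strictly decreasing and, for $0<u<u_1$,

$$\frac{dA}{dB}=-\frac{(a-u)^{1-r}-(a+u)^{1-r}}{2u}=-\frac{r-1}{2u}\int_{a-u}^{a+u}t^{-r}\,dt .$$

The mean of a convex function over $[a-u,a+u]$ is nondecreasing in $u$. So $dA/dB$ is nondecreasing in $B$, and the expectation is a continuous convex function of $B$. It attains its maximum at the interior point $B(u_0)$, so it is constant. Taking $u=u_1$ gives a maximizer with fewer fractional coordinates, which is a contradiction.

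Therefore $x$ has $m$ coordinates equal to $t=s/m$, where $s$ is an integer with $1\le s<m$. It has $V-s$ coordinates equal to 1, and its other coordinates vanish.

We prove next that $s=V$. Otherwise, we can lower one coordinate from $1$ to $1-\varepsilon$ and raise another from $t$ to $t+\varepsilon$. Let $Y$ and $Y'$ be binomial variables with success probability $t^r$ and with $m$ and $m-1$ trials, respectively. Put $w_j=\eta(j-s)-\eta(j-s-1)$. The derivative of the expectation at $\varepsilon=0$ is

$$r\sum_j w_j\big[t^{r-1}P(Y'=j-1)-P(Y=j)\big]=r\sum_j w_j\,P(Y=j)\Big(\frac js-1\Big),$$

where we used $P(Y'=j-1)=jP(Y=j)/(mt^r)$. Now, $w_j=0$ for $j<s$, the term $j=s$ vanishes, and $w_j=L>0$ for $s<j\le m$. So the derivative is positive, contradicting maximality.

Thus $s=V$ and $m=V+j$ for some $j\in\{1,\dots,k\}$.

Finally, appending coordinates equal to 1 shows that $\mu(W,k)\ge\mu(V,k)>0$ for every integer $W\ge V$. Applying the description of the maximizer to $\mu(W,k)$, we obtain

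$$\mu(V,k)\le\max_{1\le j\le k}E\,\eta(j-F_{W,j}),$$

where $F_{W,j}$ is binomial with $W+j$ trials and success probability $1-(W/(W+j))^r$. As $W\to\infty$, $F_{W,j}$ converges in distribution to $N_j$. Since $\eta(j-\cdot)$ is bounded on the nonnegative integers, (4) follows. □

**Lemma 3.** *If $r\ge2$, the supremum in (4) is attained at $k=1$. Hence, for $x\in[0,1]^n$ with $|x|\le V$,*

$$L\,E(S(x)-V)_+-\gamma\,P(S(x)<V)\le e^{-r}\big(L-(e^r-1-r)\gamma\big)_+ . \tag{5}$$

*Proof.* We have $E\,\eta(k-N_k)=L\,E(k-N_k)_+-\gamma P(N_k>k)$. So it suffices to prove that

$$E(k-N_k)_+\le e^{-r},\qquad P(N_k\le k)\le(1+r)e^{-r}. \tag{6}$$

Both relations are equalities for $k=1$.

For the first one, write

$$e^rE(k-N_k)_+=\sum_{j=0}^{k-1}(k-j)\frac{k^j}{j!}\,r^je^{-(k-1)r}.$$

Each term is nonincreasing for $r\ge1$, so we may take $r=2$. For $k=2$ and $k=3$ the sum equals $6e^{-2}$ and $33e^{-4}$, both less than 1. For $k\ge4$, we use $P(N_k=k-u)\le2^{-u}P(N_k=k)$ and $k!\ge\sqrt{2\pi k}\,(k/e)^k$ to get

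$$E(k-N_k)_+\le2P(N_k=k)\le\frac{2(2/e)^k}{\sqrt{2\pi k}}<0.12<e^{-2}.$$

For $k=2$, the second relation in (6) reads $1+2r+2r^2\le(1+r)e^r$. This follows from $e^r\ge1+r+r^2/2$ and $r\ge1$. For $k\ge3$, Markov's inequality gives

$$P(N_k\le k)\le E\,r^{k-N_k}=(re^{1-r})^k\le r^3e^{3-2r}\,e^{-r}.$$

Since $r^3e^{3-2r}\le8/e<3\le1+r$ for $r\ge2$, the proof is complete. □

Let $f^*$ and $f_p^*$ be the optimal values of (1) and (2). The constants $L$ and $\gamma$ *of problem* (1) are defined as follows. We let $L$ be the least nonnegative number such that

$$f(z)\ge f^*-L(|z|-V)\quad\text{for all } z\in\{0,1\}^n \text{ with } |z|>V,$$

and we put

$$\gamma=\min\{f(z)\mid z\in\{0,1\}^n,\ |z|\le V-1\}-f^*\ \ge0 .$$

Both constants depend only on the values of $f$ at 0–1 vectors.

**Theorem 1.** *Suppose that Assumption 1 holds and that $r=p/\kappa\ge2$. Then*

$$0\le f^*-f_p^*\le e^{-r}\big(L-(e^r-1-r)\gamma\big)_+ . \tag{7}$$

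*If $(e^r-1-r)\gamma>L$, problems (1) and (2) have exactly the same solutions.*

*Proof.* The first inequality holds because $g_p=f$ on $\{0,1\}^n$. By the definitions of $L$ and $\gamma$,

$$f(z)+\eta(|z|-V)\ge f^*\qquad\forall\, z\in\{0,1\}^n.$$

Lemma 1, with $h(j)=\eta(j-V)$, therefore gives

$$g_p(x)\ge f^*-L\,E(S(x)-V)_++\gamma\,P(S(x)<V) \tag{8}$$

for all $x\in[0,1]^n$. Together with (5), this proves (7).

Suppose now that $\gamma'\equiv L/(e^r-1-r)<\gamma$. By (8), and by (5) with $\gamma'$ in place of $\gamma$, every feasible point of (2) satisfies

$$g_p(x)\ge f^*+(\gamma-\gamma')\,P(S(x)<V).$$

So, if $x$ solves (2), then $P(S(x)<V)=0$. With positive probability, $S(x)$ equals the number of coordinates of $x$ that are equal to 1. Hence there are at least $V$ such coordinates. Since $|x|\le V$, it follows that $x$ is a 0–1 vector, and so it solves (1). Conversely, since $f_p^*=f^*$, every solution of (1) solves (2). □

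For example, let $f$ be multilinear and $p=3$. Then the error is at most $0.05L$ in every dimension, and the method is exact if $\gamma>0$ and $L\le16\gamma$. In the exact case of Theorem 1 all solutions have volume $V$, so the conclusion also holds if the volume constraints are written as equalities.

When $\gamma=0$, rounding at $1/2$ may fail for every $p$. Take $f(y)=-y_1y_2y_3$ and $V=2$. The only solution of (2) is $(2/3,2/3,2/3)$, and it rounds to an infeasible point. Lemma 1 provides a substitute.

Let $\Lambda\ge0$ be any number such that $f(z[i,0])-f(z[i,1])\le\Lambda$ for all $z\in\{0,1\}^n$ and all $i$. Given $x$, apply the procedure of Lemma 1 with $h(j)=\Lambda(j-V)_+$, obtaining $z$. Then change any $(|z|-V)_+$ of the ones of $z$ to zero, and call the result $\hat x$. This takes $2n$ evaluations of $f$ and, computing the distribution of $S$ by convolution, $O(n^3)$ further operations.

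**Theorem 2.** *Suppose that Assumption 1 holds and that $r=p/\kappa\ge2$. For every feasible point $x$ of (2), the point $\hat x$ is feasible for (1) and*

$$f(\hat x)\le g_p(x)+e^{-r}\Lambda .$$

*In particular, $\hat x$ solves (1) if $x$ solves (2) and $e^{-r}\Lambda<f(z)-f^*$ for every nonoptimal feasible point $z$ of (1).*

*Proof.* Let $z$ be the vector produced by Lemma 1. Each removal increases $f$ by at most $\Lambda$. So,

$$f(\hat x)\le f(z)+\Lambda(|z|-V)_+\le g_p(x)+\Lambda\,E(S(x)-V)_+ .$$

By (5) with $L=1$ and $\gamma=0$, the expectation is at most $e^{-r}$. The last statement follows from $f_p^*\le f^*$. □

The next theorem shows that (7) cannot be improved, even by changing the penalty function without making it steeper. Penalty functions are applied to vectors coordinatewise.

**Theorem 3.** *Let $p\ge1$, $L,\gamma\ge0$ and $\varepsilon>0$. Let $\varphi$ be a penalty function such that $1-\varphi(t)\le p(1-t)$ for $t$ near 1. Then there are a problem (1) with multilinear objective and constants $L,\gamma$, and a point $x\in[0,1]^n$ with $|x|=V$, such that*

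$$f^*-f(\varphi(x))\ge e^{-p}\big(L-(e^p-1-p)\gamma\big)-\varepsilon .$$

*Proof.* Take $n=V+1$, and let $f$ be the multilinear extension of $-\eta(|z|-V)$. Then $f^*=0$, the constants of the problem are $L$ and $\gamma$, and $f$ is nonincreasing in each variable.

Put $x_i=1-1/n$ for all $i$. For large $n$ we have $\varphi(x_i)\ge1-p/n\ge0$. Therefore

$$-f(\varphi(x))\ge E\,\eta(1-F_n),$$

where $F_n$ is binomial with $n$ trials and success probability $p/n$. As $n\to\infty$, the right-hand side tends to $Le^{-p}-\gamma\big(1-(1+p)e^{-p}\big)$, as required. □

Taking $\varphi(t)=t^p$ shows that (7) is sharp for $\kappa=1$. For general $\kappa$, take the example $f$ for the exponent $r$ and use the objective $f(y^{1/\kappa})$, which satisfies Assumption 1. In particular, exactness can fail whenever $(e^r-1-r)\gamma<L$.

Theorems 1 and 3 also show that, for $p\ge2$ and multilinear objectives, $t^p$ has the least worst-case error among penalty functions with Lipschitz constant at most $p$. Two other functions with that constant are

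$$\varphi(t)=\max\{t/p,\ pt-p+1\}\qquad\text{and}\qquad\varphi(t)=\frac{t}{1+(p-1)(1-t)} .$$

The first was suggested in [7], and the second is that of [11]. Take $f(y)=-y_1y_2$ and $V=1$, so that $L=1$ and $\gamma=0$. Evaluation at $(1/2,1/2)$ shows that their errors are at least $1/(4p^2)$ and $1/(p+1)^2$, respectively. The error of the power law is at most $e^{-p}$ for all multilinear problems with $L=1$.

## 3 Structural problems

Consider a linear elastic structure with stiffness matrix

$$K(y)=K_0+\sum_{i=1}^ny_iK_i,\qquad K_0\succ0,\qquad 0\preceq K_i\preceq(\kappa-1)K_0, \tag{9}$$

where all matrices are symmetric. The matrix $K_0$ accounts for the weak material and for any fixed parts. If the modulus of element $i$ is $E_{\min}+y_i(E_{\max}-E_{\min})$, one may take $\kappa=E_{\max}/E_{\min}$.

Given a load $b$ and an output vector $c$, the output displacement is

$$f(y)=c^TK(y)^{-1}b. \tag{10}$$

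For $c=b$ this is the compliance. In general it is not monotone.

### 3.1 Bars and springs

Bars and springs have element matrices of rank one.

**Theorem 4.** *Suppose that (9) holds and that $K_1,\dots,K_n$ have rank one. Then Assumption 1 holds, with the same $\kappa$, for*

(a) *$f(y)=\Phi(K(y)^{-1})$, where $\Phi$ is any real concave function on the symmetric matrices; this includes (10) and sums of such terms;*

(b) *the ratio of output to input displacement, $f(y)=c^TK(y)^{-1}b\,/\,b^TK(y)^{-1}b$, with $b\ne0$.*

*Hence Theorems 1 and 2 apply, and $f^*-f_p^*\le e^{-p/\kappa}L$ for $p\ge2\kappa$. For each $\kappa>1$ and $p\ge2\kappa$, the factor $e^{-p/\kappa}$ is the smallest one valid for all problems (9)–(10) with rank-one elements.*

*Proof.* Fix $y$ and $i$. Write $K_i=aa^T$, $C(t)=K(y[i,t])^{-1}$ and $\lambda=a^TC(0)a$. By (9), $\lambda\le a^TK_0^{-1}a\le\kappa-1$. The Sherman–Morrison formula gives

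$$C(t)=C(0)-\frac{t}{1+\lambda t}\,C(0)aa^TC(0).$$

Therefore

$$C(t)=(1-\theta)C(0)+\theta C(1),\qquad\theta=\frac{(1+\lambda)t}{1+\lambda t}.$$

Since $\theta$ is nondecreasing in $\lambda$, (3) gives $0\le\theta\le t^{1/\kappa}$. Case (a) follows from the concavity of $\Phi$.

In case (b), put $d_j=b^TC(j)b$ for $j=0,1$, so that $0<d_1\le d_0$. Then

$$f(y[i,t])=(1-\theta')f(y[i,0])+\theta'f(y[i,1]),\qquad\theta'=\frac{\theta d_1}{(1-\theta)d_0+\theta d_1}\le\theta,$$

and Assumption 1 holds again.

To prove sharpness, let $n=V+1$, $q=\kappa-1$ and $0<\tau<1/4$. Let $G$ be the $n\times n$ tridiagonal matrix with $1-2\tau$ on the diagonal and $-\tau$ next to it. Then $0\prec G\preceq I$. Denoting the coordinate vectors by $e_i$, define

$$K_0=G^{-1},\qquad K_i=q\,e_ie_i^T,\qquad b=K_0e_1,\qquad c=K_0e_n .$$

These data satisfy (9). With $Q=q\,\mathrm{diag}(y)$, we have

$$K_0K(y)^{-1}K_0=K_0-Q(I+GQ)^{-1}.$$

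The matrix $I+GQ$ is tridiagonal, with subdiagonal entries $-\tau qy_1,\dots,-\tau qy_{n-1}$. Its determinant is $\det G\,\det K(y)>0$. By Cramer's rule,

$$f(y)=(K_0)_{n1}-\frac{\tau^{n-1}q^n\,y_1\cdots y_n}{\det(I+GQ)} .$$

Every feasible point of (1) has a zero coordinate. So $f^*=(K_0)_{n1}$ and $L=\tau^{n-1}q^n/\det(I+qG)$.

Take $x_i=1-1/n$ for all $i$, and put $s=(1-1/n)^p$. Then

$$\frac{f^*-f_p^*}{L}\ge s^n\,\frac{\det(I+qG)}{\det(I+qsG)} .$$

As $\tau\to0$, the right-hand side tends to

$$\Big(\frac{\kappa s}{1+qs}\Big)^n=\Big(1-\frac{1-s}{1+qs}\Big)^n .$$

This tends to $e^{-p/\kappa}$ as $n\to\infty$. □

### 3.2 A counterexample

A continuum element has several deformation modes, which may stiffen at different rates. An intermediate stiffness can then be better than both extremes. The next theorem makes this precise for a given structure; only the load and the output are chosen.

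**Theorem 5.** *Suppose that (9) holds and that*

(i) *$K_0^{-1}K_1$ has two distinct positive eigenvalues;*

(ii) *$\ker K_1\not\subset\ker K_j$ for $j=2,\dots,n$.*

*Then there are $b$, $c$ and $\delta>0$ such that, for the objective (10) and every $V\in\{1,\dots,n\}$, the only solution of (1) is $z=0$, while*

$$\min\{f(\varphi(x))\mid x\in[0,1]^n,\ |x|\le V\}\le f^*-\delta \tag{11}$$

*for every penalty function $\varphi$. Moreover, if $x(p)$ solves (2), then $\max_ix_i(p)\to1$ as $p\to\infty$.*

*Proof.* Define

$$D(y)=K_0-K_0K(y)^{-1}K_0=K_0K(y)^{-1}\big(K(y)-K_0\big).$$

This matrix is symmetric and positive semidefinite, and it has the same kernel as $K(y)-K_0$.

A real vector space is not a finite union of proper subspaces. So, by (ii), there is $w\in\ker K_1$ with $K_jw\ne0$ for $j=2,\dots,n$. Thus $D(te_1)w=0$ for all $t\in[0,1]$, and

$$w^TD(z)w>0\qquad\forall\, z\in\{0,1\}^n\setminus\{0,e_1\}. \tag{12}$$

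By (i), there are $\lambda_1>\lambda_2>0$ and $K_0$-orthonormal vectors $u_1,u_2$ with $K_1u_k=\lambda_kK_0u_k$. Then

$$D(te_1)u_k=d_k(t)K_0u_k,\qquad d_k(t)=\frac{\lambda_kt}{1+\lambda_kt}.$$

The ratio $\rho(t)=d_1(t)/d_2(t)$ is strictly decreasing on $(0,1]$. Choose $\nu$ with $\rho(1)<\nu<\rho(1/2)$. For $R>0$, put

$$b=K_0(Rw+u_1+u_2),\qquad c=-K_0(Rw-u_1+\nu u_2).$$

Then

$$f(y)-f(0)=(Rw-u_1+\nu u_2)^TD(y)\,(Rw+u_1+u_2). \tag{13}$$

For $y=te_1$ with $t>0$, this equals $d_2(t)(\nu-\rho(t))$, whatever the value of $R$. Hence

$$f(e_1)>f(0),\qquad\delta\equiv f(0)-f(e_1/2)>0 .$$

At any other nonzero 0–1 vector, (12) shows that (13) is a quadratic polynomial in $R$ with positive leading coefficient. So, for $R$ large enough, $0$ is the only minimizer of $f$ on $\{0,1\}^n$. Fix such an $R$.

Given $\varphi$, choose $t$ with $\varphi(t)=1/2$. The feasible point $te_1$ proves (11).

Finally, by continuity there is $\sigma\in(0,1)$ such that $f(y)>f(0)-\delta$ whenever $\max_iy_i<\sigma$. By (11), $\max_ix_i(p)\ge\sigma^{1/p}$, which tends to 1. □

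The hypotheses hold for the usual cantilever in plane elasticity. Take a rectangular mesh of fully integrated bilinear elements, with at least three columns and two rows, clamped on its left side. Let $K_0=\sum_iK_i/(\kappa-1)$, with any $\kappa>1$, and let element 1 be the upper right one.

The matrix $K_1$ has rank five, so $K_0^{-1}K_1$ has five positive eigenvalues, counted with multiplicity. The equation $K_1u=(\kappa-1)K_0u$ says that $u$ strains no element other than element 1. Those elements are connected through their edges to the clamped side, so this means that $u$ vanishes except at the corner node. The eigenvalue $\kappa-1$ therefore has multiplicity two, and (i) follows.

Every element $j\ne1$ has an unclamped node that does not belong to element 1. Moving that node alone strains element $j$ and does not strain element 1. This proves (ii).

### 3.3 Elements of different volumes

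Bars usually have different lengths. Let the element volumes be $v_i\in(0,1]$, and let $V>0$ be real. An estimate independent of $n$ still holds if we allow an excess of less than one unit of volume.

**Theorem 6.** *Suppose that Assumption 1 holds and that $r=p/\kappa>1$. Let $\Lambda\ge0$ satisfy $f(z[i,0])-f(z[i,1])\le\Lambda v_i$ for all $z\in\{0,1\}^n$ and all $i$. Then, for every $x\in[0,1]^n$ with $v^Tx\le V$, there is $\hat x\in\{0,1\}^n$ such that*

$$v^T\hat x<V+1,\qquad f(\hat x)\le g_p(x)+\frac{\Lambda}{e(r-1)} .$$

*Proof.* Redefine $S(x)=\sum_iv_iZ_i$. The proof of Lemma 1 is unchanged, and it gives $z\in\{0,1\}^n$ such that

$$f(z)+\Lambda(v^Tz-V)_+\le g_p(x)+\Lambda\,E(S(x)-V)_+ .$$

Remove elements from $z$, one at a time, until its volume is less than $V+1$, and call the result $\hat x$. The volume removed is at most $(v^Tz-V)_+$. So $f(\hat x)$ does not exceed the left-hand side above.

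Put $\lambda=r-1$. For $t\in(0,1]$ we have $\lambda t/(1-e^{-\lambda t})\le1+\lambda t\le r$. Hence $(e^{\lambda t}-1)/t^r$ is nonincreasing on $(0,1]$, and

$$E\,e^{\lambda Z_i}=1+x_i^r(e^\lambda-1)\le e^{\lambda x_i}.$$

Since $v_i\le1$, Jensen's inequality gives $E\,e^{\lambda v_iZ_i}\le e^{\lambda v_ix_i}$. By independence, $E\,e^{\lambda(S(x)-V)}\le1$. Finally, $u_+\le e^{\lambda u}/(e\lambda)$ for all real $u$, so $E(S(x)-V)_+\le1/(e\lambda)$. □

## 4 Final remarks

For objectives that are not monotone, the conclusions are the following.

(a) For displacement objectives of trusses with finite contrast and equal element volumes, SIMP needs no correction of the objective. For $p\ge2\kappa$, its error in the optimal value is at most $e^{-p/\kappa}L$.

(b) Rounding at $1/2$ may be infeasible for every exponent. The rounding of Theorem 2 is always feasible.

(c) For bilinear elements, no choice of penalty function guarantees convergence on a fixed mesh for all loads and outputs. Some further device, such as the correction of [7], is needed. The reason is that a density may tend to 1 while its $p$-th power remains intermediate.

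(d) For multilinear objectives and a given maximal slope $p\ge2$, the power law has the least worst-case error. This comparison concerns the accuracy of the penalized problems, and says nothing about the difficulty of solving them.

Theorem 1 concerns global solutions of (2), which may be hard to compute. The estimates of Theorems 2 and 6, however, hold at every feasible point, and so they apply to the output of a local method.

When the weak material is very soft, $\kappa$ is large and our estimates require large exponents. By Theorem 4, this cannot be avoided in the class (9). It would be useful to identify ground structures for which $\kappa$ can be replaced by a much smaller number.
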